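# Width hides an asymmetric architecture from augmented ensembles: the exact rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of neural networks trained with data augmentation is exactly equivariant when its architecture space is invariant under the group. We ask how much of this survives in a wide network whose architecture is not invariant. We answer this for finite groups and one hidden layer with an arbitrary linear constraint. Let $k$ be the largest number such that the asymmetry cannot be detected by examining the neurons of a channel $k$ at a time. With $n$ channels, the invariance defect of the SGD-trained ensemble is $O(n^{-k})$ on every task. For tanh networks satisfying a mild faithfulness condition, this rate is attained. Every integer $k\ge0$ occurs, already for weight sharing on images. The effect depends on the kernel scaling: in the mean-field scaling, the defect of the same examples need not tend to zero.

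## 1 Introduction

Take a convolutional layer with square filters, and give each row of the image its own filter. A quarter turn transforms it into a layer with one filter per column, so the architecture is not symmetric. No single neuron reveals this, since each one just reads a square patch. One has to compare two neurons to see that rows are treated differently from columns.

Now train many copies of this network on randomly rotated images and average them. Nordenfors and Flinth [1] proved that such an ensemble is equivariant at every width if the architecture is invariant, which ours is not. On the other hand, the infinite-width kernels only involve one neuron at a time. They are therefore symmetric, and the ensemble should become invariant as it gets wider.

Width can thus supply a symmetry that the architecture lacks. *How quickly does it do so, and which property of the architecture sets the rate?* The usual size of finite-width corrections suggests the answer $1/n$ for $n$ channels. We show that the answer is $n^{-k}$, where $k+1$ is the number of neurons that must be examined together to expose the asymmetry.

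### 1.1 Literature review

Gerken and Kessel [2] found that augmented ensembles are equivariant in the neural tangent kernel limit. The closest work to ours is [1], which removes the limit and treats general architectures using the architecture spaces of [3]. Related results cover the mean-field limit [4], symmetries of the law of a random network [5], diffusion approximations of SGD [6] and Bayesian networks [7]. All of them start from a model or prior that is itself symmetric. For single networks, a converse leading from equivariant functions to equivariant layers is proved in [8].

It is known that infinitely wide convolutional networks without pooling are insensitive to weight sharing, while finite ones are not [9, 10, 11]. Corrections of order $1/n$ to training are studied in [12, 13]. Our upper bound uses two familiar ideas from this area: the expansion of training in iterated gradient contractions [12, 14], and the decay of the $2r$-th cumulant of a wide network as $n^{1-r}$ [15]. We combine them with Lindeberg's replacement method. We know of no earlier work that determines the order at which a trained ensemble loses a symmetry.

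The language of cards and decks comes from graph reconstruction [16]. From that subject we borrow a counting argument of Kocay [17], the comparison of one long cycle with two short ones (see [18]), and a theorem of Pebody [19].

### 1.2 Contribution

We attach to an architecture space $\mathcal L$ a combinatorial number $k(\mathcal L)$, its *symmetry order*, and show that it governs the ensemble.

**The exact rate.** After any fixed number of SGD steps, the defect is $(c+o(1))n^{-k}$ (Theorem 4.4). For faithful tanh architectures and the log-cosh loss, $c\neq0$ for some dataset of at most $2k+2$ examples (Theorem 4.7). The lower bound is the harder part, since we observe only the mean of the ensemble and may train only on augmented data.

**Possible orders.** Every order occurs. With $m$ neurons per channel, a finite order is at most $m-1$, and this is sharp. A full-length circular convolution read at a set of positions without mirror symmetry has an order between $2$ and $5$ under reflection.

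**Square loss and feature learning.** For a class of architectures containing examples of every order, the rate is also attained with the square loss. For this class, the mean-field scaling leaves a defect that does not vanish (Theorem 4.8).

**Limitations.** We treat finite groups, scalar invariant outputs, and one hidden layer with an odd non-linearity and no bias. The constants depend on the data and on the number of steps. The lower bounds assert the existence of a task and do not concern every task.

**Paper outline.** Section 2 fixes the setting. Section 3 defines the symmetry order and computes it in examples. Section 4 proves the main results. Some facts about tanh are deferred to Appendix A.

## 2 Preliminaries

Let $X=\mathbb R^d$ and let $G\subset \mathrm O(d)$ be a finite group. We call a smooth function *tame* if it and each of its derivatives grow at most polynomially. The non-linearity $\sigma:\mathbb R\to\mathbb R$ is odd and tame, and the loss $\ell(z,y)$ is tame in $z$ for each $y$.

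An *architecture space* is a linear subspace $\mathcal L\subseteq\mathbb R^{m\times d}$, with the Frobenius inner product, on which no row vanishes identically. It describes one channel of $m$ neurons. We write $w_1,\dots,w_m\in X$ for the rows of $W\in\mathcal L$. A channel has parameters $\theta=(a,W)\in\mathbb R^m\times\mathcal L$, and a network has parameters $A=(\theta_1,\dots,\theta_n)$. They compute

$$\phi_\theta(x)=\sum_{p=1}^m a_p\,\sigma(\langle w_p,x\rangle),\qquad \Phi_A(x)=n^{-1/2}\sum_{i=1}^n\phi_{\theta_i}(x).\tag{1}$$

All gradients are taken within these parameter spaces. We often omit the subscripts $\theta$ and $A$.

### 2.1 Training

As in [1], we draw $A^0$ from the standard Gaussian distribution on the parameter space and run SGD with random augmentations. Fix a finite dataset $D$, a batch size $s$ and step sizes $\gamma=(\gamma_1,\dots,\gamma_T)$. Draw all $(x_{tb},y_{tb})\in D$ and $g_{tb}\in G$ uniformly and independently, put $z_{tb}=g_{tb}x_{tb}$, and set

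$$A^t=A^{t-1}-\frac{\gamma_t}{s}\sum_{b=1}^s\nabla_A\,\ell(\Phi_{A^{t-1}}(z_{tb}),y_{tb}).\tag{2}$$

### 2.2 The defect of an ensemble

We write $\mathbb E_{\mathcal L}$ for expectations under the architecture $\mathcal L$. The *defect* at $x\in X$ and $h\in G$ is

$$\delta_n=\mathbb E_{\mathcal L}\Phi_{A^T}(hx)-\mathbb E_{\mathcal L}\Phi_{A^T}(x).$$

Put $\mathcal Lh=\{Wh:W\in\mathcal L\}$. The change of variables underlying [1] turns the defect into a comparison of two architectures.

**Lemma 2.1 (The defect compares two architectures).** We have $\delta_n=\mathbb E_{\mathcal Lh}\Phi_{A^T}(x)-\mathbb E_{\mathcal L}\Phi_{A^T}(x)$.

*Proof.* The map $W\mapsto Wh$ is an isometry, and $\phi_{(a,W)}(hx)=\phi_{(a,Wh)}(x)$. It therefore carries a run of (2) in $\mathcal L$ with augmentations $g_{tb}$ to a run in $\mathcal Lh$ with augmentations $h^{-1}g_{tb}$. The new initialization is standard Gaussian, and the new augmentations are uniform. ∎

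## 3 The deck of an architecture space

For a standard Gaussian $W\in\mathcal L$, put $C_{pq}=\mathbb E\,w_pw_q^\top$. These $d\times d$ matrices are the blocks of the orthogonal projection onto $\mathcal L$.

**Definition 1 (Cards, decks and the symmetry order).** A *selection* of size $r$ consists of a sequence of distinct neurons $p_1,\dots,p_r$ and signs $\varepsilon_1,\dots,\varepsilon_r$. Its *card* is the covariance matrix $(\varepsilon_i\varepsilon_jC_{p_ip_j})_{i,j\le r}$ of $(\varepsilon_1w_{p_1},\dots,\varepsilon_rw_{p_r})$. The *$r$-deck* records, for each card $C$ of size $r$, the number $N_{\mathcal L}(C)$ of selections producing it. The *symmetry order* is

$$k(\mathcal L)=\sup\{r\ge0:\ \mathcal L\text{ and }\mathcal Lh\text{ have the same decks of sizes }1,\dots,r\text{ for all }h\in G\}.$$

Decks of size greater than $m$ are empty, so $k(\mathcal L)\in\{0,\dots,m-1\}\cup\{\infty\}$. We also encode the $r$-deck by the measure

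$$\mu_r^{\mathcal L}=\sum_CN_{\mathcal L}(C)\,\mathcal N(0,C)$$

on $X^r$. Applying the next lemma to Fourier transforms shows that this loses no information.

**Lemma 3.1 (Independence of Gaussians).** Let $q_1,\dots,q_l$ be distinct real quadratic forms and $P_1,\dots,P_l$ complex polynomials. If $\sum_i P_ie^{q_i}=0$, then every $P_i$ is zero.

*Proof.* Suppose not, and discard the zero polynomials. Choose a point at which the remaining $P_i$ are non-zero and the $q_i$ take distinct values. Along the ray through it, the term with the largest $q_i$ eventually dominates the sum of the others. ∎

The *graph* of a card joins $i\ne j$ when the block in position $(i,j)$ is non-zero. A card is *connected* if its graph is. The following is a version of Kocay's argument [17].

**Lemma 3.2 (Connected cards suffice).** Suppose two architectures have the same decks of sizes below $r$, and the same multiplicities of connected cards of size $r$. Then they have the same $r$-deck.

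*Proof.* We use downward induction on the number of non-zero blocks of a card $C$. If $C$ is disconnected, we may reorder it as $C'\oplus C''$. The product $N(C')N(C'')$ counts pairs of selections with cards $C'$ and $C''$. Pairs that share a neuron involve fewer than $r$ neurons, so their number is determined by the smaller decks. The remaining pairs number $\sum N(\widetilde C)$, summed over the cards with diagonal parts $C'$ and $C''$. Each such $\widetilde C\ne C$ has more non-zero blocks than $C$. Hence $N(C)$ is determined. ∎

### 3.1 Two conditions for the lower bounds

**Definition 2.** We call $\mathcal L$ *faithful* if there is a neuron $p$ such that no $g\neq\mathrm{id}$ restricts to $\pm\mathrm{id}$ on $V_p=\{w_p:W\in\mathcal L\}$. We call $\mathcal L$ *rigid* if

- (R1) no two rows agree up to sign as functions on $\mathcal L$, and
- (R2) for $g,g'\in G$, an identity $gC_{pq}g'^{-1}=\pm C_{p'q'}\neq0$ forces $g=g'$.

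Taking $p=q$ and $g'=\mathrm{id}$ shows that rigid spaces are faithful. For rotations of images, a single neuron that freely reads a $3\times3$ patch makes $\mathcal L$ faithful.

**Remark 1.** A lower bound needs some condition of this kind. If $-\mathrm{id}\in G$, the ensemble mean is odd by (1) and even by Lemma 2.1. It then vanishes, whatever $\mathcal L$ is.

### 3.2 Examples

**Example 3.1 (Convolutions).** Let $C_4$ rotate periodic $L\times L$ images, $L\ge5$. A convolution whose filter support is rotation invariant has $k=\infty$. For the asymmetric support of [1], a quarter turn of the support is not a translate of it, so $k=0$. The layer from the introduction, with one $3\times3$ filter per row, has $k=1$. Indeed, its cards of size one are $1/L$ times the projections onto the patches, but two neurons are correlated only if they lie in the same row.

**Example 3.2 (Subsampled circular convolutions).** Let $X=\mathbb R^{\mathbb Z_L}$ with $L\ge3$, and let $G$ be generated by the reversal $h$. Read one unconstrained filter $\xi\in X$ at the positions in a non-empty set $I\subseteq\mathbb Z_L$, so that $w_p=\xi(\cdot-p)$ for $p\in I$. Then $|I|\,C_{pq}$ is the shift by $p-q$. A shift composed with one reversal is not a shift, so $\mathcal L$ is rigid.

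Up to the order of its rows, $\mathcal Lh$ is the architecture of $-I$. Thus the $r$-decks agree exactly when $I$ and $-I$ contain equally many translates of every $r$-set. This always holds for $r\le2$, a fact known in crystallography as Friedel's law. Pebody [19] proved that two subsets of $\mathbb Z_L$ containing equally many translates of every set of size at most $6$ are translates of each other. Hence $k=\infty$ if $-I$ is a translate of $I$, and $2\le k\le5$ otherwise. For instance, $I=\{0,1,3\}\subset\mathbb Z_7$ has $k=2$.

**Example 3.3 (The largest finite order).** Let $G$ be generated by $h=\mathrm{diag}(1,1,-1)$. With free weights $\xi_1,\dots,\xi_m$, put

$$w_p=\xi_pe_1+\xi_{p+1}e_2\quad(p<m),\qquad w_m=\xi_me_1+\xi_1e_3.$$

The last neuron makes this space faithful. A card that omits neuron $m$ is fixed by $h$. If neuron $q<m$ is omitted, we can reproduce the effect of $h$ by changing the signs of $\xi_1,\dots,\xi_q$ and of the neurons $1,\dots,q-1$. So the decks of size below $m$ agree.

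The shared weights link all $m$ neurons in a cycle. The product of the $m$ correlations along this cycle does not depend on the order or the signs of the neurons. It is $1$ for $\mathcal L$ and $-1$ for $\mathcal Lh$. Hence $k=m-1$.

**Proposition 3.3 (Every order occurs).** Let $G\ne\{\mathrm{id}\}$ permute the coordinates of $X$ with at least two free orbits, as $C_4$ does on $L\times L$ images for $L\geq3$. For every $k\ge0$ there is a rigid architecture space of order $k$ in which each neuron reads two coordinates and each weight is used twice.

*Proof.* Let the basis vectors $e_1,e_2$ lie in different free orbits, and put $r=k+1$. For each $g\in G$, choose a permutation $\pi_g$ of $\{1,\dots,2r\}$. Let it consist of two $r$-cycles if $g=\mathrm{id}$, and of one $2r$-cycle otherwise. With free weights $\xi_{g,p}$, define the neurons

$$w_{g,p}=\xi_{g,p}\,ge_1+\xi_{g,\pi_g(p)}\,ge_2 .$$

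Condition (R1) is clear. A non-zero block has its non-zero rows and columns within one of the pairwise disjoint sets $\{ge_1,ge_2\}$, which $G$ permutes freely. This gives (R2).

A connected card comes from an arc of a cycle or from a whole cycle. For $j<r$, each $g$ contributes exactly $2r$ arcs of $j$ neurons and no cycle of that length. By Lemma 3.2, the decks of $\mathcal L$ and $\mathcal Lh$ agree below size $r$. A closed cycle of $r$ neurons occurs only for $g=\mathrm{id}$, so the $r$-decks differ when $h\neq\mathrm{id}$. ∎

## 4 The defect of augmented ensembles

We write $k=k(\mathcal L)$ and $r=k+1$. For a function $f$ of one channel, we put $\Delta[f]=\mathbb E_{\mathcal Lh}f-\mathbb E_{\mathcal L}f$, with both means taken at initialization.

### 4.1 The upper bound

Take a tree with $j$ vertices and attach an input $z_v$ to each vertex $v$. Place the tensor $\nabla_\theta^{\deg v}\phi_\theta(z_v)$ at $v$ and contract along the edges. A *feature of weight $j$* is a formal linear combination of such trees. It defines a tame function of $\theta$ in every architecture. For example, $\phi(x)$ has weight one and $\langle\nabla\phi(x),\nabla\phi(x')\rangle$ has weight two. The infinite-width kernels are

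$$K(x,x')=\mathbb E_{\mathcal L}\,\phi(x)\phi(x'),\qquad\Theta(x,x')=\mathbb E_{\mathcal L}\langle\nabla\phi(x),\nabla\phi(x')\rangle .$$

**Lemma 4.1 (Low moments only see small decks).** Consider a product of features of total weight $j$. Its mean is zero if $j$ is odd, and is determined by the decks of size at most $j/2$ if $j$ is even.

*Proof.* Expand each of the $j$ copies of $\phi$ as a sum over neurons. An edge acts as

$$\sum_p\partial_{a_p}\otimes\partial_{a_p}+\sum_{p,q}\nabla_{w_p}^\top\otimes C_{pq}\nabla_{w_q}.$$

So the mean of the term indexed by $(p_1,\dots,p_j)$ depends only on the pattern of equalities among these indices and on the card of the neurons involved. Since $\sigma$ is odd, the isometry $(a_p,w_p)\mapsto(-a_p,-w_p)$ preserves every term. Hence the signs used in forming the card are irrelevant, and the sum of the terms with a given pattern is determined by the deck of the corresponding size.

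The isometry $a_p\mapsto-a_p$ changes the sign of a term once for each occurrence of $p$. A term with non-zero mean therefore uses each neuron an even number of times. In particular, $j$ is even and at most $j/2$ neurons are involved. ∎

For a feature $f$ of weight $j$, put $S_f(A)=n^{-j/2}\sum_if(\theta_i)$. At initialization, $S_f$ is bounded in every $L^q$, $q<\infty$, uniformly in $n$. For $j=1$ this holds because the summands are independent and centered, and for $j\geq2$ it follows from the triangle inequality.

An *observable* is a function $H(S)$, where $S=(S_{f_1},\dots,S_{f_l})$ and $H$ is tame and independent of $n$ and $\mathcal L$. If $f,f'$ are features of weights $j,j'$, then $\langle\nabla f,\nabla f'\rangle$ is a feature of weight $j+j'$, and

$$\langle\nabla S_f,\nabla S_{f'}\rangle=S_{\langle\nabla f,\nabla f'\rangle}.\tag{3}$$

Observables are therefore closed under the operation $\nabla_RF:=\langle\nabla F,\nabla R\rangle$.

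**Lemma 4.2 (The trained network is nearly an observable).** Fix the batches, an input $x$ and an integer $M\ge1$. There are features and a tame function $H$, independent of $n$ and $\mathcal L$, such that

$$\mathbb E\,\big|\Phi_{A^T}(x)-H(S(A^0),\gamma)\big|=O(n^{-M/2})$$

for each $\gamma$. For fixed $n$ and $A^0$, the same difference is $O(|\gamma|^{M+1})$ as $\gamma\to0$.

*Proof.* Put $u_{tb}=\frac{\gamma_t}{s}\,\partial_z\ell(\Phi_{A^{t-1}}(z_{tb}),y_{tb})$. Every channel follows the recursion

$$\theta^t=\theta^{t-1}-\sum_bv_{tb}\nabla\phi_{\theta^{t-1}}(z_{tb}),\qquad v=n^{-1/2}u.$$

Regard $v$ for a moment as a free variable. Then $\phi_{\theta^t}(z)$ is a tame function of $(\theta^0,v)$. Its Taylor coefficient at $v^\alpha$ is a feature $f_{t,z,\alpha}$ of weight $|\alpha|+1$, because expanding a tree along one step attaches one new leaf for each power of $v$. Taylor's theorem, summed over the channels, gives

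$$\Phi_{A^t}(z)=\sum_{|\alpha|\le M}u^\alpha S_{f_{t,z,\alpha}}(A^0)+\eta_{t,z},\tag{4}$$

$$|\eta_{t,z}|\le \kappa\, n^{-M/2}|u|^{M+1}\,\frac1n\sum_i\big(1+|\theta_i^0|+|u|\big)^{\kappa}.$$

Here $\kappa$ is a constant, $z$ ranges over $x$ and the batch inputs, and $u$ comprises only the $u_{t'b}$ with $t'\le t$.

By induction on $t$ and Hölder's inequality, $u$ is bounded and $\eta_{t,z}=O(n^{-M/2})$ in every $L^q$. Define $H$ by running the recursion given by (4) and the definition of $u$, with all $\eta_{t,z}$ deleted. The true output is a fixed tame function of $(S,\gamma,\eta)$ that equals $H$ at $\eta=0$. The mean value theorem and Hölder's inequality give the first claim. The second follows because $u=O(|\gamma|)$. ∎

As $n\to\infty$, the vector $S(A^0)$ converges in distribution to a limit $S^\infty$. Its coordinates of weight one are centered Gaussian with covariances $\mathbb Eff'$. Those of weight two are the constants $\mathbb Ef$, and the rest are zero. If $k\ge1$, Lemma 4.1 shows that this limit is the same for $\mathcal L$ and $\mathcal Lh$.

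**Lemma 4.3 (The leading asymmetry of an observable).** Let $k<\infty$. For every observable $F=H(S)$, the limit

$$\Lambda(F)=\lim_{n\to\infty}n^k\big(\mathbb E_{\mathcal Lh}F(A^0)-\mathbb E_{\mathcal L}F(A^0)\big)$$

exists. If $k=0$, it is the difference of the two values of $\mathbb EH(S^\infty)$. If $k\ge1$, then

$$\Lambda(F)=\sum_\beta\frac{\Delta[f^\beta]}{\beta!}\,\mathbb E\,\partial^\beta H(S^\infty),\tag{5}$$

where the sum is over the monomials $f^\beta=\prod_if_i^{\beta_i}$ of total weight $2r$.

*Proof.* The case $k=0$ follows from convergence in distribution and the moment bounds. For $k\ge1$, change the architecture from $\mathcal L$ to $\mathcal Lh$ one channel at a time. At the $i$-th change, let $S^{(i)}$ be the contribution of the other channels. Expand $H$ about $S^{(i)}$ to order $2r$.

By independence, a monomial of weight $j$ contributes

$$n^{-j/2}\,\frac{\Delta[f^\beta]}{\beta!}\,\mathbb E\,\partial^\beta H(S^{(i)}).$$

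This vanishes for $j<2r$ by Lemma 4.1. The terms with $j>2r$ and the remainder are $O(n^{-r-1/2})$, uniformly in $i$.

By Lyapunov's central limit theorem and the law of large numbers, $S^{(i)}\to S^\infty$ in distribution along every sequence $i=i(n)$, with bounded moments. Thus $\mathbb E\,\partial^\beta H(S^{(i)})$ converges uniformly in $i$. Summing the $n$ changes gives (5). ∎

Let $R=\frac1{|D||G|}\sum_{(x',y)\in D}\sum_{g\in G}\ell(\Phi(gx'),y)$ denote the fully augmented risk.

**Theorem 4.4 (Upper bound).** If $k=\infty$, then $\delta_n=0$ for every $n$. If $k<\infty$, the finite limit

$$c(\gamma)=\lim_{n\to\infty}n^k\delta_n$$

exists for every dataset, batch size, $T$, $x$ and $h$. It is smooth in $\gamma$, and

$$\partial_{\gamma_1}\cdots\partial_{\gamma_T}c(0)=(-1)^T\Lambda\big((\nabla_R)^T\Phi(x)\big).\tag{6}$$

*Proof.* If $k=\infty$, the $m$-decks agree. So there is a signed permutation matrix $J$ such that $Wh$ and $JW$ have the same law, and hence $\mathcal Lh=J\mathcal L$. The isometry $(a,W)\mapsto(Ja,JW)$ preserves $\phi$, so the two architectures have the same ensemble. Now use Lemma 2.1.

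If $k<\infty$, apply Lemma 4.2 with $M=\max(T,2k+1)$ and average over the finitely many batch sequences. Lemmas 2.1 and 4.3 give $c(\gamma)=\Lambda(H(S,\gamma))$ for a tame $H$. The formulas in Lemma 4.3 can be differentiated under the expectation, so $c$ is smooth and derivatives in $\gamma$ commute with $\Lambda$.

By the second claim of Lemma 4.2, the mixed derivative of $H$ at $\gamma=0$ is the batch average of that of $\Phi_{A^T}(x)$. The latter equals $(-1)^T\nabla_{\widehat R_1}\cdots\nabla_{\widehat R_T}\Phi(x)$, where $\widehat R_t$ is the risk of the $t$-th batch. The batches are independent and each $\widehat R_t$ has mean $R$, which proves (6). ∎

### 4.2 The lower bound

For observables $R_1,\dots,R_T$, define the symmetric multilinear expression

$$B_{x_0}(R_1,\dots,R_T)=\sum_{\pi}\nabla_{R_{\pi(T)}}\cdots\nabla_{R_{\pi(1)}}\Phi(x_0),$$

where $\pi$ runs over the permutations of $\{1,\dots,T\}$.

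**Lemma 4.5 (Polarization in the data).** Let $\gamma_*>0$. Suppose that $c$ vanishes on $(0,\gamma_*)^T$ for all test inputs and all datasets of at most $T$ examples. Then, for all $x_0,\dots,x_T$ and $y_1,\dots,y_T$, the functions $\lambda_j=\ell(\cdot,y_j)$ satisfy

$$\sum_{\mathbf g\in G^T}\Lambda\Big(B_{x_0}\big(\lambda_1(\Phi(g_1x_1)),\dots,\lambda_T(\Phi(g_Tx_T))\big)\Big)=0.\tag{7}$$

*Proof.* Put $R_j=\sum_g\lambda_j(\Phi(gx_j))$ and $R_I=\sum_{j\in I}R_j$. By inclusion and exclusion,

$$B_{x_0}(R_1,\dots,R_T)=\sum_{\emptyset\ne I\subseteq\{1,\dots,T\}}(-1)^{T-|I|}(\nabla_{R_I})^T\Phi(x_0).\tag{8}$$

Each $R_I$ is a multiple of the augmented risk of a dataset of at most $T$ examples. By (6), $\Lambda$ annihilates every term. ∎

In (7), each example is averaged over $G$ separately, and this could erase the asymmetry. The idea of the proof is that the random initial function undoes the averaging. Its covariance on the training inputs remembers their relative poses, and a non-quadratic loss makes this covariance visible in the mean.

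We need the following facts, proved in Appendix A. For $U\subseteq X$, let $\mathcal T_U$ be the span of the functions $\tanh\langle\cdot,x\rangle$ with $x\in U$.

**Lemma 4.6 (Properties of tanh).** Let $\sigma=\tanh$.

- (a) If $\mathcal L$ is faithful, then for $(x_1,\dots,x_T)$ outside finitely many proper subspaces, the Gram matrices of $K$ and $\Theta$ on the points $gx_j$, $g\in G$, $j\le T$, are positive definite. In particular, the functions $\Theta(\cdot,gx_j)$ are linearly independent.
- (b) Let $U$ be open and non-empty, $\mu$ a finite sum of centered Gaussian measures, and $2\le q<\infty$. Then $\mathcal T_U$ is dense among the odd functions in $L^q(\mu)$.
- (c) The numbers $\int\prod_{i=1}^r\psi(v_i)^2\,d\mu_r^{\mathcal L}(v)$, for bounded odd measurable $\psi$, determine the $r$-deck.

**Theorem 4.7 (Main theorem: the symmetry order is the exact exponent).** Let $\mathcal L$ be faithful with $k<\infty$. Let $\sigma=\tanh$ and $\ell(z,y)=\log\cosh(z-y)$. Fix any batch size, any $T\ge2k+2$ and any $\gamma_*>0$. Then there are a dataset of at most $2k+2$ examples, step sizes in $(0,\gamma_*)$, an input $x$ and an $h\in G$ such that

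$$\delta_n=(c+o(1))\,n^{-k}\qquad\text{with }c\ne0 .$$

*Proof.* Since $c$ is continuous in $\gamma$, we can append sufficiently small steps without making it vanish. So let $T=2r$. Suppose that the conclusion fails, so that (7) holds for every $h$.

*Step 1: Fourier transform in the labels.* Write $z_j=g_jx_j$ and $K_{\mathbf g}=(K(z_i,z_j))_{1\le i,j\le T}$. By (3), the observable in (7) is a finite sum of terms $\prod_j\lambda_j^{(\nu_j)}(\Phi(z_j))$, each multiplied by a polynomial in variables $S_f$ of weight at least two.

If $k\ge1$, we evaluate (7) by (5). If $k=0$, the substitution of Lemma 2.1 rewrites its left side as $\lim_n\sum_{\mathbf g}\mathbb E_{\mathcal L}(B_{hx_0}-B_{x_0})$, which we evaluate at $S^\infty$. In either case, the left side of (7) is a finite sum

$$\sum_{\mathbf g,\nu}b_{\mathbf g,\nu}\,\mathbb E\prod_j\lambda_j^{(\nu_j)}(Z_{\mathbf g,j}),\qquad Z_{\mathbf g}\sim\mathcal N(0,K_{\mathbf g}).$$

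This expression is valid for all tame $\lambda_j$, with coefficients $b_{\mathbf g,\nu}$ that do not depend on them.

Differentiate (7) twice in each $y_j$, multiply by $e^{i\langle t,y\rangle}$ and integrate over $y\in\mathbb R^T$. All derivatives of $\mathrm{sech}^2$ are integrable, so Fubini's theorem applies. Moreover,

$$\int_{\mathbb R}\mathrm{sech}^2(z-y_j)\,e^{it_jy_j}\,dy_j=\frac{\pi t_j}{\sinh(\pi t_j/2)}\,e^{it_jz},$$

and the fraction never vanishes. Thus (7) also holds for $\lambda_j(z)=e^{it_jz}$. It then reads

$$\sum_{\mathbf g\in G^T}P_{\mathbf g}(t)\,e^{-t^\top K_{\mathbf g}t/2}=0,\qquad P_{\mathbf g}(t)=\sum_\nu b_{\mathbf g,\nu}(it)^\nu .\tag{9}$$

*Step 2: The part of highest degree.* For these $\lambda_j$, we have $B_{x_0}=e^{i\sum_jt_j\Phi(z_j)}Q$, where $Q$ is a polynomial in $t$ and in variables of weight at least two. The first operator in $B_{x_0}$ produces one power of $t$. Each later one produces two powers if it differentiates the exponential, and one otherwise. So $Q$ has degree at most $2T-1$ in $t$. At $S^\infty$, its part of that degree is $i^{2T-1}\sum_j\Theta(x_0,z_j)\,q_{j,\mathbf g}(t)$, where

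$$q_{j,\mathbf g}(t)=t_1\cdots t_T\sum_{\pi:\,\pi(1)=j}\ \prod_{l=2}^T\ \sum_{l'<l}t_{\pi(l')}\,\Theta(z_{\pi(l')},z_{\pi(l)}).$$

In (5), only derivatives in the weight-one variables $\Phi(z_j)$ raise the degree in $t$. Hence, for $k\ge1$, the part of $P_{\mathbf g}$ of degree $2T-1+2r$ is a fixed non-zero constant times

$$\Delta\Big[\Big(\sum_lt_l\phi(z_l)\Big)^{2r}\Big]\sum_j\Theta(x_0,z_j)\,q_{j,\mathbf g}(t).\tag{10}$$

For $k=0$, the part of degree $2T-1$ is a fixed non-zero constant times

$$\sum_j\big(\Theta(hx_0,z_j)-\Theta(x_0,z_j)\big)\,q_{j,\mathbf g}(t).\tag{11}$$

*Step 3: Synchronizing the augmentations.* Let $x^\circ$ be any point to which Lemma 4.6(a) applies with $T=1$. By continuity, there is an open ball $U$ around $x^\circ$ such that, for $x,x'\in U$ and $g\ne g'$,

$$\Theta(x,x')>0,\qquad\mathbb E\big(\phi(gx)-\phi(g'x')\big)^2>\mathbb E\big(\phi(x)-\phi(x')\big)^2 .$$

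Take $x_1,\dots,x_T\in U$, and write $\mathbf 1=(\mathrm{id},\dots,\mathrm{id})$. The first inequality shows that the polynomials $q_j:=q_{j,\mathbf 1}$ are non-zero. The second shows that $K_{\mathbf g}=K_{\mathbf 1}$ forces $g_1=\dots=g_T$. By (9) and Lemma 3.1,

$$\sum_{\mathbf g:\,K_{\mathbf g}=K_{\mathbf 1}}P_{\mathbf g}=0.\tag{12}$$

*Step 4: The case $k\ge1$.* By Lemma 4.1, $K$ and $\Theta$ are unchanged when the same group element is applied to both arguments. The sum in (12) is therefore over all constant tuples, and (10) gives

$$\sum_{g\in G}\sum_j\Theta(x_0,gx_j)\,q_j(t)\,\Delta\Big[\Big(\sum_lt_l\phi(gx_l)\Big)^{2r}\Big]=0\qquad\text{for all }x_0,t.$$

Lemma 4.6(a) lets us extract the coefficient of $\Theta(\cdot,x_1)$. Since $q_1\neq0$, we get $\Delta[(\sum_lt_l\phi(x_l))^{2r}]=0$. This holds on a dense subset of $U^T$, and so on all of it.

The map $\psi\mapsto\Delta[(\sum_pa_p\psi(w_p))^{2r}]$ is a homogeneous polynomial of degree $2r$ on $\mathcal T_U$. It vanishes on all combinations of $T=2r$ generators, so it vanishes identically. Integrating out $a$ gives

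$$0=\Delta\Big[\Big(\sum_p\psi(w_p)^2\Big)^r\Big]=2^{-r}\int\prod_{i=1}^r\psi(v_i)^2\,d\big(\mu_r^{\mathcal Lh}-\mu_r^{\mathcal L}\big)(v).$$

In the second equality, the terms with a repeated neuron cancel because the smaller decks agree. By Hölder's inequality, the right side is continuous in $\psi\in L^{2r}(\mu_1^{\mathcal L}+\mu_1^{\mathcal Lh})$. Parts (b) and (c) of Lemma 4.6 now show that the $r$-decks agree for every $h$. This contradicts the definition of $k$.

*Step 5: The case $k=0$.* Here $T=2$. Let $G_0\neq G$ be the subgroup preserving $\mu_1^{\mathcal L}$. It preserves $K$ and $\Theta$ by Lemma 4.1. We have

$$K(gx_1,gx_2)=\tfrac12\int\tanh\langle v,x_1\rangle\tanh\langle v,x_2\rangle\,d\mu_1^{\mathcal Lg}(v).$$

For $g\notin G_0$, parts (b) and (c) of Lemma 4.6 show that the closed set where this equals $K(x_1,x_2)$ has empty interior. So for a dense set of $(x_1,x_2)\in U^2$, the sum in (12) is exactly over $g_1=g_2\in G_0$.

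Now $q_1=\Theta(x_1,x_2)t_1^2t_2$ and $q_2=\Theta(x_1,x_2)t_1t_2^2$. Put $\Theta_0(x,x')=\sum_{g\in G_0}\Theta(x,gx')$. By (11), the coefficient of $t_1^2t_2$ in (12) gives $\Theta_0(hx_0,x_1)=\Theta_0(x_0,x_1)$. The admissible centers $x^\circ$ are dense in $X$, so by continuity this holds for all $x_0,x_1$. Since $\Theta_0$ is symmetric, it follows that

$$\sum_{g\in G_0}\Theta(\cdot,ghx^\circ)=\sum_{g\in G_0}\Theta(\cdot,gx^\circ).$$

By Lemma 4.6(a), $G_0h=G_0$ for every $h\in G$. This contradicts $G_0\ne G$. ∎

**Remark 2.** The case $k=\infty$ means that $\mathcal Lh=J_h\mathcal L$ for signed permutations $J_h$. This is the invariance condition of [1], except that the $J_h$ need not come from a representation. In the setting of Theorem 4.7, we obtain a gap: if the defect is $o(n^{-(m-1)})$ on every task, then it is zero at every width.

### 4.3 The square loss and feature learning

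The Fourier step above is not available for the square loss. Rigidity replaces it, because the weight sharing then synchronizes the augmentations. The same computation applies in the *mean-field scaling*, where $n^{-1/2}$ in (1) is replaced by $n^{-1}$ and $\gamma_t$ in (2) by $n\gamma_t$.

**Theorem 4.8 (Rigid architectures).** Let $\mathcal L$ be rigid with $k<\infty$. Let $\sigma=\tanh$, $\ell(z,y)=\frac12(z-y)^2$ and $T=2k+1$, and fix any batch size. Each of the following holds for some dataset, positive step sizes, $x$ and $h$.

- (i) In the scaling (1), $n^k\delta_n$ has a non-zero limit.
- (ii) In the mean-field scaling, $\delta_n$ does not tend to zero.

*Proof.* We have $B_{x_0}(\Phi(z_1),\dots,\Phi(z_T))=S_f$ for a feature $f=f_{x_0,z_1,\dots,z_T}$ of weight $T+1=2r$. Every tree $\tau$ on $\{0,\dots,T\}$ occurs in $f$ with a positive coefficient $c_\tau$, namely the number of orders in which it can be grown from the vertex $0$. Put

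$$F_{\mathcal L}(x_0,\dots,x_T)=\sum_{\mathbf g\in G^T}\mathbb E_{\mathcal L}\,f_{x_0,g_1x_1,\dots,g_Tx_T}.$$

*Step 1: If either claim fails, then $F_{\mathcal Lh}=F_{\mathcal L}$ for all $h$.* Suppose (i) fails, so that (7) holds. Take the difference between $y_j=0$ and $y_j=1$ for each $j$. This replaces $\lambda_j(z)$ by $z$, up to an irrelevant constant. Since $\Lambda(S_f)=\Delta[f]$, the identity follows.

In the mean-field scaling, each derivative in $\gamma$ of $\theta_i^t$ and of $\Phi_{A^t}(z)$ is bounded in every $L^q$, uniformly in $n$, $i$ and $\gamma\in[0,1]^T$. This follows by induction on $t$ from the inequalities of Minkowski and Hölder. If (ii) fails, the Arzelà–Ascoli theorem therefore gives $\partial_{\gamma_1}\cdots\partial_{\gamma_T}\delta_n(0)\to0$ for every dataset. Form the finite linear combination of these derivatives prescribed by (8) and by the differences in the labels. In this scaling, it equals $\pm(F_{\mathcal Lh}-F_{\mathcal L})$ for every $n$. So the identity follows again.

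*Step 2: Passing to exponentials.* The Taylor part of $F_{\mathcal L}$ at zero of multidegree $(d_0,\dots,d_T)$ is $\prod_j\sigma^{(d_j)}(0)$ times a polynomial that does not depend on $\sigma$. All odd Taylor coefficients of tanh are non-zero. Hence $F_{\mathcal Lh}=F_{\mathcal L}$ also holds for $\sigma(z)=e^z-e^{-z}$, for which both sides are entire.

For this $\sigma$, expand the $j$-th copy of $\phi$ over the neuron $p_j$ and the sign $\varepsilon_j$ of the exponent. Put $g_0=\mathrm{id}$ and $v_j=\varepsilon_jg_j^{-1}w_{p_j}$. Each resulting term of $F$ is a polynomial in $(x_0,\dots,x_T)$ times

$$\exp\Big(\tfrac12\operatorname{Var}\sum_j\langle v_j,x_j\rangle\Big).$$

*Step 3: Isolating a card.* Fix a connected card $C$ of size $r$ that occurs in $\mathcal L$ or $\mathcal Lh$, and let $(u_0,\dots,u_{r-1})\sim\mathcal N(0,C)$. In either architecture, collect the terms for which $(v_0,\dots,v_T)$ has the law of

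$$(u_0,u_0,u_1,u_1,\dots,u_{r-1},u_{r-1}).$$

These are exactly the terms with one particular quadratic form in the exponent.

The blocks of $\mathcal Lh$ are $h^{-1}C_{pq}h$. Thus, in both architectures, (R2) gives $g_i=g_j$ whenever $v_i$ and $v_j$ are correlated. Since $C$ is connected, all $g_j$ equal $g_0=\mathrm{id}$. By (R1), the indices $2l$ and $2l+1$ then carry the same neuron and sign, and different values of $l$ carry different neurons.

There are therefore exactly $N(C)$ such terms. Each has the polynomial factor

$$Q_C=\sum_\tau c_\tau\prod_{\{i,j\}\in\tau}\Big(\chi_{ij}+\operatorname{Cov}\big(\langle v_i,x_i\rangle,\langle v_j,x_j\rangle\big)\Big).$$

Here $\chi_{ij}$ is $1$ for the pairs $\{2l,2l+1\}$ and $0$ otherwise. It accounts for the derivatives in $a$, and the covariance accounts for those in $W$. Lemma 3.1 gives $N_{\mathcal L}(C)\,Q_C=N_{\mathcal Lh}(C)\,Q_C$.

*Step 4: $Q_C\neq0$.* Put $x_{2l+1}=0$ and $x_{2l}=t_l\xi_l$. Choose the vectors $\xi_l$ so that $\langle u_l,\xi_l\rangle$ and $\langle u_{l'},\xi_{l'}\rangle$ are correlated along every edge of the graph of $C$. In a surviving tree, each odd vertex is a leaf attached to its partner. So the surviving trees correspond to the spanning trees of the graph of $C$, and each contributes a non-zero multiple of $\prod_lt_l^{\deg l}$, with degrees taken in the spanning tree.

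Order the vertices of the graph so that each one after the first has an earlier neighbor. To maximize the degree sequence lexicographically, each vertex in turn must be joined to all of its neighbors not yet reached. Exactly one spanning tree does this, so its monomial cannot cancel.

Hence the connected cards of size $r$ have the same multiplicities in $\mathcal L$ and $\mathcal Lh$. By Lemma 3.2, the $r$-decks agree for every $h$, which contradicts the definition of $k$. ∎

## Conclusion

For the networks considered here, invariance of the architecture is the last step of a scale. If the asymmetry of a faithful architecture first appears among $k+1$ neurons, the augmented ensemble is invariant up to order $n^{-k}$, and in general no better. Proposition 3.3 and Theorem 4.8 give weight-sharing patterns whose defect decays at any prescribed integer power of the width in the kernel scaling, but persists in the mean-field scaling. It remains open what replaces the deck when several wide layers are constrained, and whether the bounds hold uniformly in the training time.

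## Appendix A: Proof of Lemma 4.6

(a) Let $p$ be a neuron as in Definition 2. Outside finitely many proper subspaces of $X^T$, the linear forms $w\mapsto\langle w,gx_j\rangle$ on $V_p$ are non-zero and pairwise distinct up to sign. On a generic line in $V_p$, the functions $\tanh\langle w,gx_j\rangle$ become $\zeta\mapsto\tanh(b\zeta)$ with distinct non-zero values of $|b|$. These are linearly independent, since in any combination the largest $|b|$ present produces a pole that the others lack.

The Gaussian $w_p$ has full support in $V_p$, and $K(x,x')=\sum_q\mathbb E\tanh\langle w_q,x\rangle\tanh\langle w_q,x'\rangle$. So the Gram matrix of $K$ is positive definite. The derivatives in $a$ contribute exactly $K$ to $\Theta$, so $\Theta-K$ is positive semidefinite.

(b) Suppose that an odd function $f$ in the dual space $L^{q'}(\mu)$ annihilates $\mathcal T_U$. For $x\in U$, the function

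$$\zeta\mapsto\int\tanh(\zeta\langle w,x\rangle)f(w)\,d\mu(w)$$

is holomorphic in the sector $|\arg\zeta|<\pi/4$, because tanh is bounded on that sector and its negative. It vanishes for real $\zeta$ near $1$, and hence for all $\zeta>0$.

Differentiating at $\zeta=0$ gives $\int\langle w,x\rangle^jf\,d\mu=0$ for odd $j$. This holds for $x\in U$ and so, being a polynomial identity, for all $x$. The even moments vanish because $f$ is odd. By Hölder's inequality, $f\,d\mu$ has all exponential moments. Its Fourier transform is therefore entire and zero, so $f=0$. The Hahn–Banach theorem gives the claim.

(c) Away from the origin, every bounded non-negative even measurable function $f$ is the square of a bounded odd one. No row is identically zero, so the origin carries no mass. The given numbers thus determine $\int f^{\otimes r}d\mu_r^{\mathcal L}$ for all such $f$.

Since $\mu_r^{\mathcal L}$ is invariant under permutations of its $r$ arguments, polarization determines $\int f_1\otimes\dots\otimes f_r\,d\mu_r^{\mathcal L}$ for bounded even $f_i$. Since it is also invariant under a sign change of each argument, the same is true for all bounded $f_i$. This determines $\mu_r^{\mathcal L}$, and hence the deck. ∎
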